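\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\Uad}{U^{\textup{ad}}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\average}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

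\title{Viscosity-Uniform Convergence of a Local Discontinuous Galerkin Method for Dirichlet Boundary Control of Planar Oseen Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $L^2$-Dirichlet boundary control, with pointwise constraints, of the stationary Oseen equations with a positive definite reaction term on a convex polygon. The base flow is an arbitrary incompressible Lipschitz field, and the data are only square integrable. We show that the control-to-state map is bounded uniformly in the viscosity, and that the optimal controls converge strongly to the optimal control of an inviscid problem. For a divergence-free local discontinuous Galerkin method of degree $k\ge1$ on quasi-uniform meshes, we prove that control and state converge uniformly in the viscosity if the control mesh is refined more slowly than the state mesh. Variational discretization converges whenever the mesh P\'eclet number tends to zero or to infinity. The uniform convergence comes without a rate, and in general no rate is possible for such data.
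\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$, sides $\Gamma_i$, and outer unit normal $\bn$. For a viscosity $\epsilon\in(0,1]$, this paper deals with the flow control problem
\begin{equation}\label{p1}
\underset{u\in\Uad}{\hbox{minimize}}\;\; J(y,u):=\frac12\|y-y^d\|_{0,\Omega}^2+\frac\omega2\|u\|_{0,\Gamma}^2
\end{equation}
subject to the Oseen equations
\begin{equation}\label{p2}
-\epsilon\Delta y+\beta\cdot\nabla y+\alpha y+\nabla p=f,\quad \nabla\cdot y=0\quad\hbox{in }\Omega,\qquad y=u\quad\hbox{on }\Gamma .
\end{equation}
The control space and the admissible set are
\begin{equation}\label{p3}
U:=\Big\{u\in L^2(\Gamma)^2:\int_\Gamma u\cdot\bn\,ds=0\Big\},\qquad
\Uad:=\{u\in U: u(x)\in \mathcal C_i\hbox{ a.e. on }\Gamma_i\hbox{ for all }i\},
\end{equation}
with closed convex sets $\mathcal C_i\subset\mathbb R^2$. This includes box constraints, blowing and suction, tangential control, and sides without control. The state is discretized by a divergence-free local discontinuous Galerkin (LDG) method of degree $k\ge1$ on a quasi-uniform mesh of size $h$. The control is piecewise polynomial on a boundary mesh of size $H$, or it is left undiscretized as in \cite{Hinze}, which we indicate by $H=0$.

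\paragraph*{Contribution:}
Benner, Hinze and Y\"ucel \cite{BHY} analyze an LDG method for the scalar convection-diffusion version of \eqref{p1}--\eqref{p2}, which they regard as a step towards the control of fluids. They arrive at the order $h^{1/2}$ for fixed $\epsilon$, and note that their estimates are hard to use when $\epsilon$ is small and layers form. We treat the flow problem, uniformly in $\epsilon$. We assume that $\beta$ is Lipschitz and incompressible, that $\alpha$ is uniformly positive definite, and that $f,y^d\in L^2(\Omega)^2$. Closed streamlines and stagnation points are allowed, and inflow, outflow and walls may meet in any way.

The main result, Theorem~\ref{thm:main}, is the estimate
\[
\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\le \cW\Big(h+H+\min\Big\{\frac h\epsilon,\frac\epsilon h,\frac hH\Big\}\Big),\qquad \lim_{\delta\to0}\cW(\delta)=0,
\]
where $\cW$ depends on the data but not on $\epsilon$. For $H=h|\ln h|$, for instance, it gives
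\[
\lim_{h\to0}\ \sup_{0<\epsilon\le1}\big(\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\big)=0,
\]
although the mesh need not resolve any layer. No rate holds for all data in this class (Remark~\ref{rem:norate}). For $H=0$ and $h\le\epsilon$ the error is at most $C(h/\epsilon)^{1/2}$ (Theorem~\ref{thm:rate}).

The proof requires a theory of the continuous problem for $\epsilon\to0$. Theorem~\ref{thm:bound} shows that $\|y\|_{0,\Omega}\le C(\|f\|_{0,\Omega}+\|u\|_{0,\Gamma})$ with $C$ independent of $\epsilon$. Theorem~\ref{thm:energy} gives an energy identity, and hence uniqueness, for $L^2$ solutions of the inviscid equations whose tangential boundary flux is in $L^2(\Gamma)$. Theorems~\ref{thm:limit} and~\ref{thm:controllimit} show that velocities, boundary tractions and optimal controls converge strongly. In each step the obstacle is the pressure, which couples all parts of the boundary and rules out a maximum principle. We deal with it by testing with potential flows, by splitting the energy flux with the help of the Bernoulli function, and by selecting a strip width between $h$ and $H$ at which the pressure transports almost no energy.

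The numerical analysis of $L^2$-Dirichlet control is well developed for diffusion dominated scalar equations; see \cite{CR,MRV,AMPR,PV} for conforming elements and \cite{GHMSZZ} for a hybridizable discontinuous Galerkin (HDG) method. Chen, Singler and Zhang \cite{CSZ} treat the convection dominated scalar problem, with an error constant that depends on the exact solution. For the Stokes system with fixed viscosity, tangential $L^2$ controls are studied in \cite{GHMSZ,CLZ} and energy space controls in \cite{GMSZ}. For boundary control of the Navier--Stokes equations we refer to \cite{FGH,HK}. We know of no earlier convergence result for Dirichlet control of an incompressible flow that is uniform in the viscosity under assumptions on the data alone.

The discretization of the state is due to Cockburn, Kanschat and Sch\"otzau \cite{CKS04,CKS07}. Viscosity-robust estimates for such methods, as in \cite{SL}, contain Sobolev norms of the solution, which grow without bound when layers form. The closest result that avoids such norms is by Bouck and Walkington \cite{BW}. For the scalar equation with Dirichlet data and without control, they prove that a piecewise constant HDG scheme converges however $(h,\epsilon)$ tends to $(0,0)$. They admit velocities rougher than ours, but identify the inflow condition by barriers and the maximum principle. These tools are not available for \eqref{p2} or for our higher order schemes. Barrenechea, Burman and Guzm\'an \cite{BBG} study the inviscid Oseen equations with $\beta\cdot\bn=0$. They obtain a unique $H^1$ solution on smooth domains for large reaction, and leave uniqueness of $L^2$ solutions open. Theorem~\ref{thm:energy} settles this for Lipschitz $\beta$ on convex polygons. The inviscid limits in \cite{TW,MWW} concern the nonlinear evolution problem, with smooth solutions and smooth inlets and outlets.

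Several tools are borrowed. Renormalization and traces for transport equations go back to \cite{DL,Boyer}, and the passage from weak to strong convergence through an energy identity is used as in \cite{BW}. The treatment of convection by the Raviart--Thomas interpolant is from \cite{BBG}. Weighted test functions with superapproximation follow \cite{JNP}, and solenoidal test fields in thin strips follow Kato \cite{Kato}. Coarser boundary meshes are a classical device for Lagrange multipliers \cite{Babuska} and in exact controllability \cite{Glowinski}.

Section~\ref{sec:regularity} treats the continuous problem and its inviscid limit. The LDG scheme is set up in Section~\ref{sec:ldg} and analyzed in Section~\ref{sec:estimate}. Section~\ref{sec:conclusion} lists what remains open.

\section{Regularity, optimality system and inviscid limit}\label{sec:regularity}

We write $\|\cdot\|_{s,D}$ for the norm of $H^s(D)$, and abbreviate $\|\cdot\|_D=\|\cdot\|_{0,D}$ and $\|\cdot\|=\|\cdot\|_{0,\Omega}$. The inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $\epsilon$, $h$ and $H$. The following conditions hold throughout.

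\begin{assumption}\label{ass}
The domain $\Omega$ is a bounded convex polygon, $\omega>0$, $\Uad\neq\emptyset$, and $f,y^d\in L^2(\Omega)^2$. The field $\beta\in W^{1,\infty}(\Omega)^2$ satisfies $\nabla\cdot\beta=0$. The matrix $\alpha\in L^\infty(\Omega)^{2\times2}$ satisfies $\xi\cdot\alpha(x)\xi\ge\alpha_0|\xi|^2$ for all $\xi\in\mathbb R^2$ and a.e. $x$, with $\alpha_0>0$.
\end{assumption}

An implicit Euler step for the Navier--Stokes equations linearized about $\beta$ has $\alpha=(\Delta t)^{-1}I+\nabla\beta$, where $\nabla\beta$ is the Jacobian. It is covered if $\Delta t\,\|\nabla\beta\|_{L^\infty}<1$.

We place the origin inside $\Omega$ and set $d=\dist(\cdot,\Gamma)$, $\xi^\perp=(-\xi_2,\xi_1)$, $\nabla^\perp\phi=(\nabla\phi)^\perp$, $\curl v=\partial_1v_2-\partial_2v_1$ and $\bt=\bn^\perp$. Let $b=\beta\cdot\bn$ on $\Gamma$ and $b_\pm=\max\{\pm b,0\}$. Apart from its vertices, $\Gamma$ consists of the sets $\Gamma^-$, $\Gamma^0$, $\Gamma^+$ on which $b<0$, $b=0$, $b>0$. Near a side we use the arclength $s$ in the direction $\bt$ and the distance $t$ from the side as coordinates, and extend $\bn,\bt$ as constants. Then $\nabla^\perp\phi=-\phi_t\bt-\phi_s\bn$. We need the spaces
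\[
V=\{v\in H^1(\Omega)^2:\nabla\cdot v=0\},\qquad X=\{v\in L^2(\Omega)^2:\nabla\cdot v=0,\ v\cdot\bn=0\}=\nabla^\perp H_0^1(\Omega).
\]
The traces of $V$ are dense in $U$ \cite{GR}. Besides Hardy's inequality, we use three classical facts.

\begin{itemize}
\item[(F1)] \cite{KO,Grisvard} If $v\in V\cap H_0^1(\Omega)^2$ and $-\Delta v+\nabla p=g\in L^2(\Omega)^2$, then $\|v\|_{2,\Omega}+\|\nabla p\|\lesssim\|g\|$. The Laplacian maps $H^2(\Omega)\cap H_0^1(\Omega)$ isomorphically onto $L^2(\Omega)$. A harmonic function $\phi\in H^1(\Omega)$ with $\partial_n\phi=\mu\in H^{1/2}(\Gamma)$ satisfies $\|\nabla\phi\|_{1,\Omega}\lesssim\|\mu\|_{1/2,\Gamma}$.
\item[(F2)] \cite{Dahlberg,JK} Let $\cP\lambda\in L^2(\Omega)$ be the harmonic extension of $\lambda\in L^2(\Gamma)$, so that $(\cP\lambda,\Delta\phi)=\langle\lambda,\partial_n\phi\rangle$ for $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$. Then $\int_\Omega d\,|\nabla\cP\lambda|^2\lesssim\|\lambda\|_\Gamma^2$, and $(\cP\lambda)(\varrho\,\cdot)\to\lambda$ in $L^2(\Gamma)$ as $\varrho\uparrow1$. Every harmonic $w$ with $\int_\Omega d\,|\nabla w|^2<\infty$ is such an extension.
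\item[(F3)] \cite{DL} If $w$ and $\beta\cdot\nabla w$ belong to $L^2_{\rm loc}(\Omega)$, then $\nabla\cdot(\beta F(w))=F'(w)\,\beta\cdot\nabla w$ for every $F\in C^1(\mathbb R)$ whose derivative grows at most linearly.
\end{itemize}

Set $a(y,v)=(\alpha y,v)-(y,\beta\cdot\nabla v)$ and $\widetilde\alpha=\alpha+\nabla\beta$. For $\mu\in H^{1/2}(\Gamma)$ with mean zero, let $N\mu=\nabla\phi\in V$ be the potential flow with $\Delta\phi=0$ and $\partial_n\phi=\mu$.

\begin{lemma}\label{lem:potential}
For $y\in X$, $v\in H^1(\Omega)^2$ and $\mu$ as above,
\begin{gather}
a(y,v)=(\widetilde\alpha y,v)-(\beta^\perp\cdot y,\curl v),\label{curlform}\\
\|N\mu\|+\|N\mu\|_\Gamma\lesssim\|\mu\|_\Gamma .\label{rellich}
\end{gather}
\end{lemma}

\begin{proof}
For $y=\nabla^\perp\psi$ with $\psi\in C_c^\infty(\Omega)$ we have $\beta^\perp\cdot y=\beta\cdot\nabla\psi$. Differentiating and using $\nabla\cdot\beta=0$ gives
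\begin{equation}\label{lie}
\beta\cdot\nabla y=\nabla^\perp(\beta^\perp\cdot y)+(\nabla\beta)y .
\end{equation}
Integration by parts yields \eqref{curlform}. By density, \eqref{curlform} holds for all $y\in X$, and so does \eqref{lie} in the sense of distributions. For $w=N\mu$, the bound on $\|w\|$ is the energy estimate. The field $\frac12|w|^2x-(x\cdot w)w$ is divergence free, whence Rellich's identity $\int_\Gamma|w|^2x\cdot\bn=2\int_\Gamma(x\cdot w)\mu$. Since $x\cdot\bn\ge c>0$ on $\Gamma$, \eqref{rellich} follows.
\end{proof}

Let $(y,p)$ solve \eqref{p2} with $u=0$ and $\int_\Gamma p=0$. We define the solution and traction operators by
\[
T_\epsilon f=y,\qquad \Lambda_\epsilon f=\sigma:=p\,\bn-\epsilon\,\partial_ny .
\]
As $\partial_ny\cdot\bn=0$ on $\Gamma$, we have $\sigma\in U$. Green's formula reads
\begin{equation}\label{green}
\epsilon(\nabla y,\nabla v)+a(y,v)+\langle\sigma,v\rangle=(f,v)\qquad\forall v\in V .
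\end{equation}

\begin{theorem}\label{thm:bound}
For $0<\epsilon\le1$, these functions satisfy
\begin{equation}\label{apriori}
\|y\|+\|p\|+\|\sigma\|_\Gamma+\epsilon^{1/2}\big(\|\nabla y\|+\|\nabla p\|\big)+\epsilon^{3/2}\|y\|_{2,\Omega}\lesssim\|f\| .
\end{equation}
\end{theorem}

\begin{proof}
The identity $\epsilon\|\nabla y\|^2+(\alpha y,y)=(f,y)$ bounds $y$ and $\nabla y$. By (F1),
\[
\epsilon\|y\|_{2,\Omega}+\|\nabla p\|\lesssim\|f-\beta\cdot\nabla y-\alpha y\|\lesssim\epsilon^{-1/2}\|f\| .
\]
The multiplicative trace inequality then gives $\|\sigma\cdot\bt\|_\Gamma^2\lesssim\epsilon^2\|\nabla y\|\,\|y\|_{2,\Omega}\lesssim\|f\|^2$. For the normal component we take $v=N\mu$ in \eqref{green}. This field is harmonic and curl free, so the viscous term vanishes and \eqref{curlform} gives
\begin{equation}\label{normal}
\langle\sigma\cdot\bn,\mu\rangle=(f-\widetilde\alpha y,N\mu)-\langle\sigma\cdot\bt,N\mu\cdot\bt\rangle .
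\end{equation}
Hence $\|p\|_\Gamma=\|\sigma\cdot\bn\|_\Gamma\lesssim\|f\|$ by \eqref{rellich}. Finally, we test \eqref{p2} with $v=\nabla\phi$, where $\phi\in H^2(\Omega)\cap H^1_0(\Omega)$ and $\Delta\phi=p$. This gives $\|p\|^2=\epsilon(\nabla y,\nabla v)+a(y,v)+\langle\sigma,v\rangle-(f,v)\lesssim\|f\|\,\|p\|$.
\end{proof}

A dagger marks objects in which $(\beta,\alpha)$ is replaced by $(-\beta,\alpha^T)$. All results apply to them as well. A star denotes the Hilbert space adjoint, so that $T_\epsilon=(T_\epsilon^\dagger)^*$. For $u\in U$, the very weak solution of \eqref{p2} is defined by $(y,g)=(f,T^\dagger_\epsilon g)+\langle u,\Lambda^\dagger_\epsilon g\rangle$ for all $g\in L^2(\Omega)^2$, that is,
\begin{equation}\label{veryweak}
y=y(u)=T_\epsilon f+S_\epsilon u,\qquad S_\epsilon:=(\Lambda_\epsilon^\dagger)^* .
\end{equation}
By \eqref{green} this is the weak solution if $u\in H^{1/2}(\Gamma)^2$. By Theorem~\ref{thm:bound}, $S_\epsilon:U\to L^2(\Omega)^2$ is bounded uniformly in $\epsilon$. The functional $\widehat J(u)=J(y(u),u)$ is strongly convex. Its unique minimizer in $\Uad$ is bounded uniformly in $\epsilon$, and is characterized by \eqref{veryweak} and
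\begin{equation}\label{vi}
\widehat J'(u)(w-u)=\langle\omega u+\Lambda_\epsilon^\dagger(y-y^d),w-u\rangle\ge0\qquad\forall w\in\Uad .
\end{equation}

We turn to $\epsilon=0$. The inviscid counterpart of \eqref{green} is to find $(y,\sigma)\in X\times U$ with
\begin{subequations}\label{inv}
\begin{align}
a(y,v)+\langle\sigma,v\rangle&=(f,v)\qquad\forall v\in V,\label{inva}\\
\sigma\cdot\bt&=0\qquad\qquad\hbox{on }\Gamma^- .\label{invb}
\end{align}
\end{subequations}
Here $y$ is not an admissible test function. The next theorem makes up for this. It applies to \eqref{inv} with $\lambda=\sigma\cdot\bt$, and to the weak solutions of \cite{BBG} with $\lambda=0$.

\begin{theorem}\label{thm:energy}
Let $y\in X$ and $\lambda\in L^2(\Gamma)$ satisfy $\lambda=0$ on $\Gamma^-$ and
\begin{equation}\label{invtan}
a(y,v)+\langle\lambda,v\cdot\bt\rangle=(f,v)\qquad\forall v\in V\cap X .
\end{equation}
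Then $\lambda=0$ a.e. on $\Gamma^0$, and
\begin{equation}\label{energy}
(\alpha y,y)+\int_{\Gamma^+}\frac{\lambda^2}{2b}\,ds=(f,y).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the set $\Gamma^0$.} Fix a side and a smooth function $g(s)$ with compact support in its interior. Let $\chi_\delta(s)$ equal $1$ at the zeros of $b$ on this side, vanish at distance $\delta$ or more from them, and satisfy $|\chi_\delta^{(i)}|\lesssim\delta^{-i}$ for $i\le2$. Take $\theta\in C_c^\infty([0,1))$ with $\theta(0)=0$, $\theta'(0)=1$, and put
\[
v=-\nabla^\perp\big(\delta^2g(s)\chi_\delta(s)\theta(t/\delta^2)\big).
\]
On $\supp v$ we have $|v|\lesssim1$, $|v_s|\lesssim\delta^{-1}$, $|v_t|\lesssim\delta^{-2}$ and $|\beta\cdot\bn|\lesssim\delta$. The support lies in a strip of width $\delta^2$. Thus $\|\beta\cdot\nabla v\|\lesssim1$, and both $a(y,v)$ and $(f,v)$ tend to zero with $\delta$. From \eqref{invtan} we get $\int_{\Gamma^0}\lambda g=0$, so $\lambda=0$ on $\Gamma^0$.

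\emph{Step 2: the energy flux.} Write $y=\nabla^\perp\psi$ with $\psi\in H_0^1(\Omega)$, and set $q=\beta^\perp\cdot y$. Define $q_0\in H_0^1(\Omega)$ by $(\nabla q_0,\nabla\phi)=(f-\widetilde\alpha y,\nabla^\perp\phi)$ for all $\phi\in H_0^1(\Omega)$. For arbitrary $y\in X$ and $\lambda\in L^2(\Gamma)$, \eqref{curlform} gives
\begin{equation}\label{split}
(q-q_0-\cP\lambda,\Delta\phi)=(f,v)-a(y,v)-\langle\lambda,v\cdot\bt\rangle,\qquad v=\nabla^\perp\phi,\quad\phi\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
In the present case, therefore, $q=q_0+\cP\lambda$. In this proof, let $p$ be a harmonic function with $\nabla p=-\nabla^\perp\cP\lambda$. By (F2), $p\in L^2(\Omega)$, the dilations $p(\varrho\,\cdot)$ converge in $L^2(\Gamma)$, and $q(\varrho\,\cdot)\to\lambda$ in $L^2(\Gamma)$. By \eqref{lie},
\[
\beta\cdot\nabla y+\nabla p=\nabla^\perp q_0+(\nabla\beta)y=:f_0\in L^2(\Omega)^2,\qquad (f_0,y)=(f-\alpha y,y).
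\]
Introduce the energy flux and the Bernoulli function
\[
\cF=\tfrac12|y|^2\beta+py,\qquad \cB=\beta\cdot y+p .
\]
Since $p$ is smooth in $\Omega$, (F3) gives $\nabla\cdot\cF=f_0\cdot y\in L^1(\Omega)$. Moreover,
\[
\beta\cdot\nabla\cB=\beta\cdot f_0+(\beta\cdot\nabla\beta)\cdot y\in L^2(\Omega).
\]
From $|\beta|^2y=(\cB-p)\beta+q\beta^\perp$ we obtain
\begin{equation}\label{bernoulli}
|\beta|^2\cF=\tfrac12\cB^2\beta+\mathcal G,\qquad \mathcal G:=\tfrac12(q^2-p^2)\beta+pq\,\beta^\perp .
\end{equation}
The products of $\cB$ with $p$ have cancelled. The first term is the flux of a scalar transport equation, and $\mathcal G(\varrho\,\cdot)$ converges in $L^1(\Gamma)$.

\emph{Step 3: traces on $\Gamma^\pm$.} Near a point of $\Gamma^\pm$, the label of a streamline and the time along it are bi-Lipschitz coordinates. In these coordinates $\cB$ is an $L^2$ function of the label with values in $H^1$ of time. The label of $\varrho x$ is a bi-Lipschitz function of $x\in\Gamma$, uniformly for $\varrho$ near $1$. Hence $\cB(\varrho\,\cdot)$ converges in $L^2_{\rm loc}(\Gamma^\pm)$ as $\varrho\uparrow1$, where we disregard a null set of values of $\varrho$. By the formula for $|\beta|^2y$, the functions $y(\varrho\,\cdot)$ converge there as well, say to $\gamma$. Since $y\cdot\bn=-\psi_s$ and $\psi(\varrho\,\cdot)\to0$ in $L^2(\Gamma)$, we have $\gamma\cdot\bn=0$. Since $\beta^\perp\cdot\gamma=\lambda$ and $\beta^\perp\cdot\bt=b$, we find $\gamma=(\lambda/b)\bt$. The boundary values thus satisfy
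\begin{equation}\label{traces}
\cF\cdot\bn=\frac{\lambda^2}{2b}\quad\hbox{on }\Gamma^\pm,\qquad \cB=p\in L^2(\Gamma^-)\quad\hbox{on }\Gamma^- .
\end{equation}

\emph{Step 4: the flux through $\Gamma$.} If $z$ and $\nabla\cdot z$ are integrable, a cutoff that is linear in $\varrho$ shows that
\begin{equation}\label{gauss}
\int_\Omega\nabla\cdot z=\lim_{\delta\to0}\frac1\delta\int_{1-\delta}^1\int_\Gamma z(\varrho x)\cdot\bn(x)\,\varrho\,ds\,d\varrho .
\end{equation}
Let $\varphi\ge0$ be Lipschitz and $F_m(r)=r^2/(1+r^2/m)$. As $F_m$ is bounded, \eqref{gauss} and Step~3 give $\int_\Omega\nabla\cdot(\varphi F_m(\cB)\beta)=\int_{\Gamma^+\cup\Gamma^-}\varphi bF_m(\cB)$. Let $m\to\infty$. We use (F3) and dominated convergence in $\Omega$, \eqref{traces} on $\Gamma^-$, and monotone convergence on $\Gamma^+$. The result is
\begin{equation}\label{greenB}
\int_\Omega\nabla\cdot(\varphi\cB^2\beta)=\int_{\Gamma^+\cup\Gamma^-}\varphi b\,\cB^2 .
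\end{equation}
Let $Z=\{x\in\Gamma:\beta(x)=0\}$. Choose a smooth $\xi_\delta$ with values in $[0,1]$ that vanishes for $\dist(x,Z)\le\delta$, equals $1$ for $\dist(x,Z)\ge3\delta$, and satisfies $|\nabla^i\xi_\delta|\lesssim\delta^{-i}$ for $i\le2$. If $Z$ is empty, take $\xi_\delta=1$. For small $c>0$, the function $\varphi=\xi_\delta/\max\{|\beta|^2,c\}$ satisfies $\xi_\delta\cF=\varphi(\frac12\cB^2\beta+\mathcal G)$ near $\Gamma$. By Step~1, the boundary value of $\mathcal G\cdot\bn$ vanishes on $\Gamma^0$. Thus \eqref{bernoulli}--\eqref{greenB} yield
\begin{equation}\label{cutenergy}
\int_\Omega\xi_\delta f_0\cdot y+\int_\Omega\cF\cdot\nabla\xi_\delta=\int_{\Gamma^+}\xi_\delta\frac{\lambda^2}{2b} .
\end{equation}

\emph{Step 5: stagnation points.} We have $\int_\Omega py\cdot\nabla\xi_\delta=\int_\Omega(q-q_0)\nabla\cdot(\psi\nabla\xi_\delta)$. Indeed, with $p$ and $q-q_0=\cP\lambda$ fixed, this follows by integration by parts for $\psi\in C_c^\infty(\Omega)$, and then by density. On $\Omega_\delta=\{x\in\Omega:\dist(x,Z)<3\delta\}$ we have $|\beta|+d\lesssim\delta$ and $|q|\lesssim\delta|y|$. Therefore
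\[
\Big|\int_\Omega\cF\cdot\nabla\xi_\delta\Big|\lesssim\int_{\Omega_\delta}\Big(|y|^2+\frac{q_0^2}{d^2}+\frac{\psi^2}{d^2}\Big).
\]
By Hardy's inequality this tends to zero with $\delta$. Fatou's lemma in \eqref{cutenergy} shows that $\lambda^2/b$ is integrable on $\Gamma^+$, and dominated convergence gives \eqref{energy}.
\end{proof}

\begin{theorem}\label{thm:limit}
For every $f\in L^2(\Omega)^2$, problem \eqref{inv} has exactly one solution $(T_0f,\Lambda_0f)$. As $\epsilon\to0$,
\[
\|T_\epsilon f-T_0f\|+\|\Lambda_\epsilon f-\Lambda_0f\|_\Gamma\to0 .
\]
\end{theorem}

\begin{proof}
If $f=0$, then $y=0$ by \eqref{energy}, and $\sigma=0$ because the traces of $V$ are dense in $U$. This proves uniqueness. It now suffices to work along a sequence $\epsilon\to0$ for which $y_\epsilon=T_\epsilon f\rightharpoonup y$ and $\sigma_\epsilon=\Lambda_\epsilon f\rightharpoonup\sigma$. By \eqref{green} and \eqref{apriori}, the limit satisfies \eqref{inva}. Put $\lambda_\epsilon=\sigma_\epsilon\cdot\bt$ and $\lambda=\sigma\cdot\bt$.

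Near each side let $w=y_\epsilon\cdot\bt$ and $W_\epsilon(s,t)=\epsilon\,w_t(s,\epsilon t)$. Then $W_\epsilon(s,0)=\lambda_\epsilon(s)$. Let $I\subset\Gamma$ be compact and contain no vertex, and let $R>0$. For small $\epsilon$,
\[
\|W_\epsilon\|^2_{I\times(0,R)}\le\epsilon\|\nabla y_\epsilon\|^2_{I\times(0,\epsilon R)}\lesssim\|f\|^2,\qquad
\|\partial_tW_\epsilon\|^2_{I\times(0,R)}\lesssim\epsilon^3\|y_\epsilon\|_{2,\Omega}^2\lesssim\|f\|^2 .
\]
The tangential component of \eqref{p2} has the form $\epsilon w_{tt}+(\beta\cdot\bn)w_t=\partial_sg_1+g_2$. Here $g_1=p_\epsilon-\epsilon w_s+(\beta\cdot\bt)w$ and $g_2=(\alpha y_\epsilon-f)\cdot\bt-w\,\partial_s(\beta\cdot\bt)$ are bounded in $L^2(\Omega)$. The functions $\epsilon g_i(s,\epsilon t)$ therefore have norm $O(\epsilon^{1/2})$ on $I\times(0,R)$. Along a diagonal subsequence, $W_\epsilon$ converges weakly on all these sets to a solution of $W_t+bW=0$, $W(s,0)=\lambda$. Hence $W=\lambda e^{-bt}$, and
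\[
\cD:=\int_\Gamma\int_0^\infty\lambda^2e^{-2bt}\,dt\,ds\le\liminf\epsilon\|\nabla y_\epsilon\|^2<\infty .
\]
It follows that $\lambda=0$ outside $\Gamma^+$. So $(y,\sigma)$ solves \eqref{inv}, and $\cD=\int_{\Gamma^+}\lambda^2/(2b)$. By \eqref{energy},
\[
(\alpha y_\epsilon,y_\epsilon)+\epsilon\|\nabla y_\epsilon\|^2=(f,y_\epsilon)\to(\alpha y,y)+\cD .
\]
The lower limit of each term on the left is at least the corresponding term on the right. Thus $y_\epsilon\to y$ and $\epsilon\|\nabla y_\epsilon\|^2\to\cD$. Consequently,
\[
\limsup\Big(\|W_\epsilon-W\|^2_{I\times(0,R)}+\epsilon\|\nabla y_\epsilon\|^2_{\Omega\setminus(I\times(0,\epsilon R))}\Big)\le\cD-\|W\|^2_{I\times(0,R)} ,
\]
and the right side is arbitrarily small for large $I$ and $R$. In particular, $W_\epsilon\to W$ strongly on each $I\times(0,R)$. Since $\partial_tW_\epsilon$ is bounded, $\lambda_\epsilon\to\lambda$ in $L^2(I)$. If $O_\delta$ is the $\delta$-neighborhood of the vertices, the multiplicative trace inequality and \eqref{apriori} give
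\[
\|\lambda_\epsilon\|^2_{\Gamma\cap O_{\delta/2}}\lesssim(1+\epsilon/\delta)\,\epsilon^{1/2}\|\nabla y_\epsilon\|_{\Omega\cap O_\delta}\|f\| .
\]
By the previous display, the upper limit of the right side tends to zero with $\delta$. Hence $\lambda_\epsilon\to\lambda$ in $L^2(\Gamma)$. Formula \eqref{normal} holds for $\epsilon=0$ too, and with \eqref{rellich} it gives $\sigma_\epsilon\cdot\bn\to\sigma\cdot\bn$ in $L^2(\Gamma)$.
\end{proof}

We use \eqref{veryweak} to define the state and the control problem for $\epsilon=0$. Passing to the limit shows $T_0=(T_0^\dagger)^*$. With $\cL w=\beta\cdot\nabla w+\alpha w$ we have $a^\dagger(z,w)=(z,\cL w)$. By duality, the daggered forms of \eqref{green} and \eqref{inva} give
\begin{equation}\label{lift}
\|S_\epsilon(w|_\Gamma)+T_\epsilon\cL w-w\|\lesssim\epsilon^{1/2}\|w\|_{1,\Omega}\qquad\forall w\in V,\quad0\le\epsilon\le1 .
\end{equation}
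Convergence of optimal controls will always be deduced from the following standard argument.

\begin{lemma}\label{lem:abstract}
Let $(u^*,y^*)$ be the optimal pair for $\epsilon_*\in[0,1]$. Let $T_j:L^2(\Omega)^2\to L^2(\Omega)^2$ and $S_j:U\to L^2(\Omega)^2$ be uniformly bounded linear operators. Let $U_j\subset\Uad$ be nonempty, closed and convex, with $\dist(u^*,U_j)\to0$. Suppose that
\begin{itemize}
\item[(i)] $T_jf\to T_{\epsilon_*}f$, and $S_ju\to S_{\epsilon_*}u$ for all $u\in U$;
\item[(ii)] $(S_j-S_{\epsilon_*})w_j\rightharpoonup0$ for every bounded sequence $w_j\in U_j$.
\end{itemize}
Then the minimizers $u_j$ of $J(T_jf+S_ju,u)$ over $U_j$ and their states $y_j$ converge strongly to $u^*$ and $y^*$.
\end{lemma}

\begin{proof}
Comparison with $w_j\in U_j$, $w_j\to u^*$, gives $\limsup J(y_j,u_j)\le J(y^*,u^*)$ by (i). So $u_j$ is bounded. Any weak cluster point $u$ is admissible, and by (ii) the corresponding states converge weakly to $T_{\epsilon_*}f+S_{\epsilon_*}u$. Lower semicontinuity gives $u=u^*$ and $J(y_j,u_j)\to J(y^*,u^*)$. Thus $(y_j-y^d,\omega^{1/2}u_j)$ converges weakly, and its norm converges to the norm of the limit.
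\end{proof}

\begin{theorem}\label{thm:controllimit}
The optimal pair $(u,y)\in L^2(\Gamma)^2\times L^2(\Omega)^2$ depends continuously on $\epsilon\in[0,1]$.
\end{theorem}

\begin{proof}
Let $\epsilon\to\epsilon_*$, and apply Lemma~\ref{lem:abstract} with $U_j=\Uad$. If $\epsilon_*>0$, then $T_\epsilon f=T_{\epsilon_*}(f+(\epsilon-\epsilon_*)\Delta T_\epsilon f)$, with the same pressure. By \eqref{apriori}, $T_\epsilon$ and $\Lambda_\epsilon$ converge in operator norm, and so does $S_\epsilon$. If $\epsilon_*=0$, then (ii) follows from Theorem~\ref{thm:limit} for $\Lambda_\epsilon^\dagger$. Property (i) follows from the same theorem, \eqref{lift}, and the density of the traces of $V$.
\end{proof}

\section{Local discontinuous Galerkin formulation}\label{sec:ldg}

Let $\{\cT_h\}$ be a shape-regular, quasi-uniform family of conforming triangulations of $\Omega$ with maximal diameter $h\le1$. The edges, interior edges and boundary edges form the sets $\cE_h$, $\cE_h^0$ and $\cE_h^\partial$, and $h_E$ is the length of $E$. Each edge carries a unit normal $\bn_E$, equal to $\bn$ on $\Gamma$. On an interior edge, $\average{v}$ is the mean of the two traces, and $\jump{v}$ is the trace from the element with outer normal $\bn_E$ minus the other trace. On $\Gamma$ we set $\jump v=v$. The elementwise gradient is $\nabla_h$, and $\|v\|_{\partial\cT_h}^2=\sum_K\|v\|_{\partial K}^2$. For fixed $k\ge1$ we use the spaces
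\begin{align*}
V_h&=\{v\in H(\mathrm{div},\Omega):\nabla\cdot v=0,\ v|_K\in\mathbb P_k(K)^2\ \ \forall K\in\cT_h\},\qquad V_h^0=V_h\cap X,\\
\bW_h&=\{\bR\in L^2(\Omega)^{2\times2}:\bR|_K\in\mathbb P_k(K)^{2\times2}\ \ \forall K\in\cT_h\},\\
M_h&=\{\mu\in L^2(\Gamma):\mu|_E\in\mathbb P_k(E)\ \ \forall E\in\cE_h^\partial\}.
\end{align*}
Let $P_h$ be the $L^2(\Gamma)$ projection onto $M_h$. The elements of $V_h$ are the fields $\nabla^\perp\psi$ with $\psi$ continuous and piecewise of degree $k+1$. Their normal traces are exactly the elements of $M_h$ with mean zero.

Given $u\in U$, the LDG solution $(y_h,\bQ_h)\in V_h\times\bW_h$ approximates $(y,\nabla y)$. It satisfies $y_h\cdot\bn=P_h(u\cdot\bn)$ on $\Gamma$ and
\begin{subequations}\label{ldg}
\begin{gather}
(\bQ_h,\bR)_K+(y_h,\nabla\cdot\bR)_K-\langle\widehat y_h,\bR\bn_K\rangle_{\partial K}=0,\\
\epsilon(\bQ_h,\nabla_hv)-(y_h,\beta\cdot\nabla_hv)+(\alpha y_h,v)+\sum_{E\in\cE_h}\langle(\beta\cdot\bn_E)\widetilde y_h-\epsilon\widehat\bQ_h\bn_E,\jump v\rangle_E=(f,v)
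\end{gather}
\end{subequations}
for all $K\in\cT_h$, $\bR\in\bW_h$ and $v\in V_h^0$. The flux $\widetilde y_h$ is the upwind value, which is $u$ on $\Gamma^-$. With arbitrary numbers $c_E\in[-\frac12,\frac12]$, the other fluxes are
\[
\begin{array}{lll}
\widehat y_h=\average{y_h}+c_E\jump{y_h},\quad&\widehat\bQ_h\bn_E=(\average{\bQ_h}-c_E\jump{\bQ_h})\bn_E-h_E^{-1}\jump{y_h},\quad&E\in\cE_h^0,\\[3pt]
\widehat y_h=u,&\widehat\bQ_h\bn=\bQ_h\bn-h_E^{-1}(y_h-u),&E\in\cE_h^\partial .
\end{array}
\]
This is the divergence-free method of \cite{CKS07}, with the pressure eliminated.

To eliminate $\bQ_h$ as well, define $G_hv\in\bW_h$ for piecewise $H^1$ fields $v$ by either of the equivalent formulas
\begin{subequations}
\begin{align}
(G_hv,\bR)&=-(v,\nabla_h\cdot\bR)+\sum_{E\in\cE_h^0}\langle\average v+c_E\jump v,\jump\bR\bn_E\rangle_E\label{Ga}\\
&=(\nabla_hv,\bR)-\sum_{E\in\cE_h}\langle\jump v,\overline\bR\bn_E\rangle_E\qquad\forall\bR\in\bW_h,\label{Gb}
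\end{align}
\end{subequations}
where $\overline\bR=\average\bR-c_E\jump\bR$ on interior edges and $\overline\bR=\bR$ on $\Gamma$. The upwind form is
\begin{subequations}
\begin{align}
c_h(y,v)&=-(y,\beta\cdot\nabla_hv)+\sum_{E\in\cE_h^0}\langle\beta\cdot\bn_E\average y+\tfrac12|\beta\cdot\bn_E|\jump y,\jump v\rangle_E+\langle b_+y,v\rangle\label{ca}\\
&=(\beta\cdot\nabla_hy,v)-\sum_{E\in\cE_h^0}\langle\jump y,\beta\cdot\bn_E\average v-\tfrac12|\beta\cdot\bn_E|\jump v\rangle_E+\langle b_-y,v\rangle .\label{cb}
\end{align}
\end{subequations}
Further, let
\begin{align*}
B_h(y,v)&=\epsilon(G_hy,G_hv)+\sum_{E\in\cE_h}\frac\epsilon{h_E}\langle\jump y,\jump v\rangle_E+c_h(y,v)+(\alpha y,v),\\
\ell_h(v)&=-\epsilon(G_hv)\bn+(\epsilon/h_E+b_+)v\qquad\hbox{on }E\in\cE_h^\partial .
\end{align*}
Then $B_h^\dagger(v,y)=B_h(y,v)$, and \eqref{ldg} becomes
\begin{equation}\label{primal}
B_h(y_h,v)=(f,v)+\langle u,\ell_h^\dagger(v)\rangle\qquad\forall v\in V_h^0 .
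\end{equation}
For a continuous weight $\zeta$ we define the dissipation
\[
\cD_h(v;\zeta)=\epsilon\int_\Omega\zeta|G_hv|^2+\sum_{E\in\cE_h}\int_E\zeta\Big(\frac\epsilon{h_E}+\frac12|\beta\cdot\bn_E|\Big)|\jump v|^2 .
\]
Averaging \eqref{ca} and \eqref{cb} shows that
\[
\tn v^2:=B_h(v,v)=(\alpha v,v)+\cD_h(v;1),
\]
so the discrete state $y_h=y_h(u)$ exists and is unique. We also use $|v|_h^2=\cD_h(v;1)-\frac12\langle b_+v,v\rangle$, which omits the convective outflow term, and $\kappa=(1+\epsilon/h)^{1/2}$. The inverse trace inequality gives
\begin{equation}\label{ellbound}
\|\ell_h(v)\|_\Gamma^2\lesssim\kappa^2\cD_h(v;1)\qquad\forall v\in V_h .
\end{equation}
This bound is local: on a boundary edge, only the contributions of that edge and of its triangle are needed. By \eqref{Gb} and \eqref{ca},
\begin{equation}\label{conforming}
B_h(e,v)=\epsilon(G_he,\nabla v)+a(e,v)+\langle\ell_h(e),v\rangle\qquad\forall e\in V_h^0,\ v\in H^1(\Omega)^2 .
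\end{equation}

Let $y_h=T_{\epsilon,h}f\in V_h^0$ be the discrete state for $u=0$. There is exactly one $\pi_h\in M_h$ with mean zero such that
\begin{equation}\label{pih}
B_h(y_h,v)+\langle\pi_h,v\cdot\bn\rangle=(f,v)\qquad\forall v\in V_h .
\end{equation}
The discrete traction $\sigma_h=\Lambda_{\epsilon,h}f$ is the orthogonal projection of $\ell_h(y_h)+\pi_h\bn$ onto $U$. The projection only subtracts a constant multiple of $\bn$. Testing the daggered form of \eqref{pih} with $y_h(u)$ and using \eqref{primal}, we find
\[
y_h(u)=T_{\epsilon,h}f+S_{\epsilon,h}u,\qquad S_{\epsilon,h}=(\Lambda_{\epsilon,h}^\dagger)^*,\qquad T_{\epsilon,h}=(T_{\epsilon,h}^\dagger)^* .
\]

For $H>0$, divide the sides of $\Omega$ into segments of length between $cH$ and $H$, with $c>0$ fixed. The segments need not match $\cT_h$. Let $\Uad_H$ consist of the elements of $\Uad$ that are polynomials of at most a fixed degree on each segment, with no continuity imposed. They satisfy the inverse inequality
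\begin{equation}\label{inverse}
\|w\|_{1/4,\Gamma}\lesssim H^{-1/4}\|w\|_\Gamma .
\end{equation}
Averaging over the segments maps $\Uad$ into $\Uad_H$, so $\dist(u,\Uad_H)\to0$ as $H\to0$ for each $u\in\Uad$. For variational discretization we set $\Uad_0=\Uad$. The discrete problem is
\begin{equation}\label{discrete}
\underset{u_h\in\Uad_H}{\hbox{minimize}}\;\;\widehat J_h(u_h):=J(y_h(u_h),u_h).
\end{equation}
Its unique solution is characterized by
\begin{equation}\label{vih}
\widehat J_h'(u_h)(w-u_h)=\langle\omega u_h+\Lambda_{\epsilon,h}^\dagger(y_h(u_h)-y^d),w-u_h\rangle\ge0\qquad\forall w\in\Uad_H .
\end{equation}

\section{Error estimates}\label{sec:estimate}

We first prove uniform stability and an error bound for $h\le\epsilon$. We then study the joint limit $(\epsilon,h)\to(0,0)$ and deduce the main theorem.

Let $\Pi$ be the Raviart--Thomas interpolant of index $k$ \cite{BBF}. Let $v\in H(\mathrm{div},\Omega)$ be divergence free and piecewise $H^m$, $1\le m\le k+1$. Then $\Pi v\in V_h$ and $\Pi v\cdot\bn=P_h(v\cdot\bn)$ on $\Gamma$. The error $\eta=v-\Pi v$ is orthogonal to $\mathbb P_{k-1}(K)^2$ on each $K$, and
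\begin{equation}\label{RT}
\|\eta\|_K+h^{1/2}\|\eta\|_{\partial K}\lesssim h^m|v|_{m,K} .
\end{equation}

\begin{lemma}\label{lem:discrete}
\begin{itemize}
\item[(i)] For such $\eta$ and all $e\in V_h$,
\begin{equation}\label{K}
\|G_h\eta\|\lesssim h^{-1/2}\|\eta\|_{\partial\cT_h},\qquad|B_h(e,\eta)|\lesssim\|e\|\,\|\eta\|+\kappa|e|_h\|\eta\|_{\partial\cT_h} .
\end{equation}
\item[(ii)] For $y_h=T_{\epsilon,h}f$, $\sigma_h=\Lambda_{\epsilon,h}f$ and all $v\in V$, we have $\tn{y_h}\lesssim\|f\|$ and
\begin{equation}\label{AG}
|a(y_h,v)+\langle\sigma_h,v\rangle-(f,v)|\lesssim\big(h\|f\|+(h+\epsilon)^{1/2}|y_h|_h\big)\|v\|_{1,\Omega} .
\end{equation}
\item[(iii)] Let $\mu\in M_h$ have mean zero. There is $\widetilde\mu\in H^1(\Gamma)$ with $P_h\widetilde\mu=\mu$ such that $w=N\widetilde\mu$ satisfies $\Pi w\cdot\bn=\mu$ and, for all $e\in V_h^0$,
\[
\|w\|+\|w\|_\Gamma+h^{1/2}\|w\|_{1,\Omega}+\kappa^{-1}\tn{\Pi w}\lesssim\|\mu\|_\Gamma,\qquad|B_h(e,\Pi w)|\lesssim\kappa\tn e\,\|\mu\|_\Gamma .
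\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The volume term in \eqref{Ga} vanishes for $\eta$, which gives the first bound. In \eqref{cb} we may subtract the elementwise mean of $\beta$ in the volume term. An inverse inequality then bounds that term by $C\|e\|\,\|\eta\|$. The other terms are handled by the Cauchy--Schwarz inequality.

(ii) The bound on $\tn{y_h}$ follows by testing with $y_h$. By \eqref{conforming}, \eqref{RT} and \eqref{K}, all $e\in V_h^0$ and $v\in V$ satisfy
\begin{equation}\label{I}
|B_h(e,\Pi v)-a(e,v)-\langle\ell_h(e),v\rangle|\lesssim\big(h\|e\|+\kappa h^{1/2}|e|_h\big)\|v\|_{1,\Omega} .
\end{equation}
Now test \eqref{pih} with $\Pi v$.

(iii) On each boundary edge, let $\widetilde\mu$ be the quadratic bubble times the polynomial of degree $k$ for which $P_h\widetilde\mu=\mu$. Scaling gives $\|\widetilde\mu\|_\Gamma+h\|\widetilde\mu\|_{1,\Gamma}\lesssim\|\mu\|_\Gamma$. The bounds for $w$ follow from interpolation, (F1) and \eqref{rellich}. By \eqref{RT}, $\|\Pi w\|+\|w-\Pi w\|_{\partial\cT_h}\lesssim\|\mu\|_\Gamma$, which also bounds the jumps of $\Pi w$. By \eqref{Gb} and \eqref{K}, $\|G_h\Pi w\|\lesssim h^{-1/2}\|\mu\|_\Gamma$. This bounds $\tn{\Pi w}$. The last estimate follows from \eqref{I}, \eqref{ellbound} and $a(e,w)=(\widetilde\alpha e,w)$.
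\end{proof}

\begin{theorem}\label{thm:rate}
The operators $T_{\epsilon,h}$, $\Lambda_{\epsilon,h}$ and $S_{\epsilon,h}$ are bounded uniformly in $\epsilon$ and $h$. If $h\le\epsilon$, then
\begin{equation}\label{opnorm}
\|T_{\epsilon,h}f-T_\epsilon f\|+\|\Lambda_{\epsilon,h}f-\Lambda_\epsilon f\|_\Gamma\lesssim(h/\epsilon)^{1/2}\|f\| .
\end{equation}
If $h\le\epsilon$ and $H=0$, the optimal pairs of \eqref{p1}--\eqref{p2} and \eqref{discrete} satisfy
\[
\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\le C(h/\epsilon)^{1/2},
\]
where $C$ depends on the data but not on $\epsilon$ and $h$.
\end{theorem}

\begin{proof}
Let $y_h=T_{\epsilon,h}f$. Testing \eqref{pih} with the field $\Pi w$ of Lemma~\ref{lem:discrete}(iii) for $\mu=\pi_h$ gives $\|\pi_h\|_\Gamma\lesssim\kappa\|f\|$. Together with \eqref{ellbound}, this proves the uniform bounds for $\epsilon\le h$. For $h\le\epsilon$ they follow from \eqref{opnorm} and Theorem~\ref{thm:bound}.

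Let $h\le\epsilon$, let $y=T_\epsilon f$ have the pressure $p$, and put $\eta=y-\Pi y$ and $e=y_h-\Pi y\in V_h^0$. By \eqref{Gb}, $\bQ=G_hy$ is the $L^2$ projection of $\nabla y$. Integration by parts gives
\[
B_h(e,v)+\langle\pi_h-p,v\cdot\bn\rangle=B_h(\eta,v)-\epsilon\sum_{E\in\cE_h}\langle\jump v,(\nabla y-\overline\bQ)\bn_E\rangle_E\qquad\forall v\in V_h .
\]
We estimate the right side by the daggered form of \eqref{K}, by \eqref{RT}, and by $\|\nabla y-\bQ\|_{\partial\cT_h}\lesssim h^{1/2}\|y\|_{2,\Omega}$. In view of \eqref{apriori}, its modulus is at most
\[
C\epsilon^{1/2}h\|y\|_{2,\Omega}\tn v\lesssim(h/\epsilon)\|f\|\,\tn v .
\]
The choice $v=e$ gives $\tn e\lesssim(h/\epsilon)\|f\|$. Since $\|\eta\|\lesssim h^2\epsilon^{-3/2}\|f\|$, the velocity error is bounded as claimed. The choice $v=\Pi w$ for $\mu=\pi_h-P_hp$, together with \eqref{ellbound}, gives
\[
\|\pi_h-P_hp\|_\Gamma+\|\ell_h(e)\|_\Gamma\lesssim\kappa(h/\epsilon)\|f\|\lesssim(h/\epsilon)^{1/2}\|f\| .
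\]
On $\Gamma$ we have $\ell_h(\Pi y)+\epsilon\partial_ny=\epsilon(\nabla y-\bQ+G_h\eta)\bn-(\epsilon/h_E+b_+)\eta$. Hence
\[
\|\ell_h(\Pi y)+\epsilon\partial_ny\|_\Gamma+\|p-P_hp\|_\Gamma\lesssim h^{1/2}\big(\epsilon\|y\|_{2,\Omega}+\|\nabla p\|\big)\lesssim(h/\epsilon)^{1/2}\|f\| .
\]
This proves \eqref{opnorm}. For $H=0$, the inequalities \eqref{vi} and \eqref{vih} give
\[
\omega\|u-u_h\|_\Gamma^2\le\big(\widehat J_h'(u)-\widehat J_h'(u_h)\big)(u-u_h)\le\big(\widehat J_h'(u)-\widehat J'(u)\big)(u-u_h).
\]
The last assertion now follows from \eqref{opnorm}, its daggered form, and the uniform bounds on the operators and on $u$.
\end{proof}

Given a sequence of meshes, we call a sequence of scalar or vector functions $g_h$ on $\Gamma$ \emph{slow} if
\[
\sup\|g_h\|_\Gamma<\infty\qquad\hbox{and}\qquad h^{1/4}\|g_h\|_{1/4,\Gamma}\to0 .
\]
Multiplication by a function that is smooth on each closed side is bounded on $H^{1/4}(\Gamma)$. The normal and tangential components of a slow sequence are therefore slow.

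\begin{theorem}\label{thm:joint}
Let $f\in L^2(\Omega)^2$, and consider any sequence with $(\epsilon,h)\to(0,0)$. Then $T_{\epsilon,h}f\to T_0f$ in $L^2(\Omega)^2$, and
\[
\langle\Lambda_{\epsilon,h}f-\Lambda_0f,g_h\rangle\to0\qquad\hbox{for every slow sequence }g_h .
\]
If $\epsilon/h\to0$ or $\epsilon/h\to\infty$, then $\Lambda_{\epsilon,h}f\to\Lambda_0f$ in $L^2(\Gamma)^2$.
\end{theorem}

\begin{proof}
We may pass to subsequences. If $\epsilon/h\to\infty$, the assertions follow from \eqref{opnorm} and Theorem~\ref{thm:limit}. We thus assume that $\kappa$ is bounded, and that $y_h=T_{\epsilon,h}f\rightharpoonup y$ and $\sigma_h=\Lambda_{\epsilon,h}f\rightharpoonup\sigma$. Put $\lambda_h=\sigma_h\cdot\bt=\ell_h(y_h)\cdot\bt$ and $\lambda=\sigma\cdot\bt$. By \eqref{AG}, the pair $(y,\sigma)$ satisfies \eqref{inva}. Constants may now depend on $f$ and on the bound for $\kappa$.

\medskip\noindent\textbf{The case $\epsilon/h\to0$.}
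Here $\|\ell_h(y_h)-b_+y_h\|_\Gamma\lesssim(\epsilon/h)^{1/2}\to0$. The functions $z_h=b_+^{1/2}y_h\cdot\bt$ are bounded in $L^2(\Gamma)$, and we may assume $z_h\rightharpoonup z$. Then $\lambda=b_+^{1/2}z$, so $(y,\sigma)$ solves \eqref{inv}. By \eqref{energy},
\[
(\alpha y_h,y_h)+\tfrac12\|z_h\|_\Gamma^2+|y_h|_h^2=(f,y_h)\to(\alpha y,y)+\tfrac12\|z\|_\Gamma^2 .
\]
Hence $y_h\to y$, $\lambda_h\to\lambda$ and $|y_h|_h\to0$. Let $\mu=\pi_h-P_h(\sigma\cdot\bn)$. As $y_h\cdot\bn=0$, we have $\|(\sigma_h-\sigma)\cdot\bn-\mu\|_\Gamma\to0$. Insert the field $w=N\widetilde\mu$ of Lemma~\ref{lem:discrete}(iii) into \eqref{AG} and \eqref{inva}, and subtract:
\[
\langle(\sigma_h-\sigma)\cdot\bn,\widetilde\mu\rangle=(\widetilde\alpha(y-y_h),w)+\langle\lambda-\lambda_h,w\cdot\bt\rangle+O(h^{1/2}+|y_h|_h)\|\mu\|_\Gamma=o(1)\|\mu\|_\Gamma .
\]
Since $\langle\mu,\widetilde\mu\rangle=\|\mu\|_\Gamma^2$, we obtain $\mu\to0$, and so $\sigma_h\to\sigma$.

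\medskip\noindent\textbf{The case of bounded $\epsilon/h$.}
The shape of the discrete layer is now unknown, and depends on the mesh. We avoid it by balancing the energy in a boundary strip whose width $L$ is much larger than $h$. Fix a scalar slow sequence $g_h$ and set $\Theta=(1+\|g_h\|_{1/4,\Gamma})^{-4}\le1$. Then $h/\Theta\to0$.

\emph{Step 1: choice of the width.} Write $y_h=\nabla^\perp\psi$ with $\psi\in H_0^1(\Omega)$. By \eqref{split}, \eqref{AG} and (F1),
\begin{equation}\label{splith}
\beta^\perp\cdot y_h=q_{0,h}+\cP\lambda_h+r_h,\qquad\|\nabla q_{0,h}\|\lesssim1,\qquad\|r_h\|\lesssim h^{1/2} .
\end{equation}
Define $\vartheta(L)^2=L^{-1}\int_{\{d<4L\}}d^2|\nabla\cP\lambda_h|^2$. By (F2) and Fubini's theorem,
\[
\sup_{L>0}\vartheta(L)\lesssim1,\qquad\int_0^\infty\vartheta(L)^2\,\frac{dL}L=4\int_\Omega d\,|\nabla\cP\lambda_h|^2\lesssim1 .
\]
The interval $[h^{2/3}\Theta^{1/3},h^{1/3}\Theta^{2/3}]$ has logarithmic length $\frac13\ln(\Theta/h)\to\infty$. We can therefore choose $L_h$ in it such that
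\begin{equation}\label{scale}
h/L_h\to0,\qquad L_h/\Theta\to0,\qquad\vartheta(L_h)\to0 .
\end{equation}

\emph{Step 2: local energy balance.} Let $I$ be a closed segment in $\Gamma^+$ or in $\Gamma^-$. Choose $t_0>0$ so that $I\times(0,t_0)\subset\Omega$ and $d=t$ there. Let $\varphi(s)$ be smooth, with $0\le\varphi\le1$ and support in the interior of $I$. Fix a smooth nonincreasing $\rho$ on $[0,\infty)$ with $\rho(0)=1$, $\rho'<0$ on $[0,1]$, and $\rho=0$ on $[2,\infty)$. For $h\le L\le t_0/4$ put
\[
\zeta=\varphi(s)\rho(t/L),\qquad\Sigma=I\times(0,4L),\qquad\Phi=\Big(\frac\varphi L+1\Big)\Big(|y_h|+\frac{|\psi|}L\Big),
\]
and for $L\le t_0$ let $m(L)^2=L^{-1}\int_I\int_0^L\varphi|y_h|^2$. In this step the constants may depend on $I$ and $\varphi$, but not on $L$. For small $h$, the triangles that meet $\supp\zeta$ lie in $\overline\Sigma$, together with their neighbors. Poincar\'e's inequality in $t$ gives
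\begin{equation}\label{Phi}
\|\psi\|_\Sigma\lesssim L\|y_h\|_\Sigma,\qquad\|\Phi\|_\Sigma\lesssim L^{-1/2}\big(1+m(4L)\big).
\end{equation}
Note that $|\nabla^i\zeta|\lesssim L^{1-i}(\varphi/L+1)$ for $i\ge1$. Since $h\le L$, the function $\varphi/L+1$ varies by at most a bounded factor over a triangle and its neighbors.

Let $v=\nabla^\perp(\zeta\psi)=\zeta y_h+\widetilde v$, where $\widetilde v=\psi\nabla^\perp\zeta$. Then $\Pi v\in V_h^0$ and $\|v\|+\|\widetilde v\|\lesssim\|y_h\|_\Sigma$. The derivatives of order $k+2$ of $\psi$ vanish on each $K$. Leibniz' rule and inverse inequalities thus give $|v|_{k+1,K}\lesssim h^{-k}\|\Phi\|_K$. From $B_h(y_h,\Pi v)=(f,\Pi v)$, \eqref{RT} and \eqref{K} we obtain
\begin{equation}\label{loc1}
|B_h(y_h,v)|\lesssim\|y_h\|_\Sigma+h^{1/2}\|\Phi\|_\Sigma .
\end{equation}

Let $\zeta_K$ be the mean of $\zeta$ on $K$. On this triangle,
\[
G_h(\zeta y_h)-\zeta G_hy_h=G_h\big((\zeta-\zeta_K)y_h\big)-(\zeta-\zeta_K)G_hy_h .
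\]
By \eqref{Ga} and inverse inequalities, the $L^2(K)$ norm of either term is at most $C\max_K|\nabla\zeta|$ times the $L^2$ norm of $y_h$ on $K$ and its neighbors. So the left side has norm $O(\|\Phi\|_\Sigma)$ on $\Omega$. Averaging \eqref{ca} and \eqref{cb}, and using $\epsilon\lesssim h$, we get
\begin{equation}\label{loc2}
B_h(y_h,\zeta y_h)=\cD_h(y_h;\zeta)-\tfrac12(\beta\cdot\nabla\zeta,|y_h|^2)+O\big(\|y_h\|_\Sigma+h^{1/2}\|\Phi\|_\Sigma\big).
\end{equation}

The field $\widetilde v$ belongs to $H_0^1(\Omega)^2$ and satisfies $|\nabla\widetilde v|\lesssim\Phi$. By \eqref{conforming}, \eqref{curlform} and \eqref{splith},
\[
B_h(y_h,\widetilde v)=\epsilon(G_hy_h,\nabla\widetilde v)+(\widetilde\alpha y_h+\nabla^\perp q_{0,h},\widetilde v)-(r_h,\curl\widetilde v)+\int_\Sigma\nabla^\perp\cP\lambda_h\cdot\widetilde v .
\]
The last term is the work of the pressure. By Hardy's inequality its modulus is at most $\|d\,\nabla\cP\lambda_h\|_\Sigma\|\widetilde v/d\|_\Sigma\lesssim L^{1/2}\vartheta(L)\|\Phi\|_\Sigma$. Hence
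\begin{equation}\label{loc3}
|B_h(y_h,\widetilde v)|\lesssim\|y_h\|_\Sigma+\big(h^{1/2}+L^{1/2}\vartheta(L)\big)\|\Phi\|_\Sigma .
\end{equation}
On $\Sigma$ we have $\beta\cdot\nabla\zeta=L^{-1}b(s)\varphi(s)|\rho'(t/L)|+O(1)$. Combining \eqref{Phi}--\eqref{loc3} yields
\begin{multline}\label{local}
\Big|\cD_h(y_h;\zeta)-\frac12\int_I\int_0^2b\varphi\,|\rho'(t)|\,|y_h(s,Lt)|^2\,dt\,ds\Big|\\
\lesssim\|y_h\|_\Sigma+\big((h/L)^{1/2}+\vartheta(L)\big)\big(1+m(4L)\big).
\end{multline}

On $I$, the function $b$ has one sign and is bounded away from zero. Also $0\le\cD_h(y_h;\zeta)\lesssim1$. Thus \eqref{local} implies $m(L)^2\lesssim1+m(4L)$ for $h\le L\le t_0/4$. Since $m\lesssim1$ on $[t_0/4,t_0]$, the maximum $m^*$ of $m$ over $[h,t_0]$ satisfies $(m^*)^2\lesssim1+m^*$, and so $m^*\lesssim1$. We apply this to a slightly longer segment, with a cutoff that equals $1$ on $I$, and find
\begin{equation}\label{strip}
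\|y_h\|^2_{I\times(0,4L_h)}\lesssim L_h .
\end{equation}
From now on $L=L_h$ and $Y_h(s,t)=y_h(s,Lt)$. By \eqref{strip}, $Y_h$ is bounded in $L^2(I\times(0,4))^2$. By \eqref{scale} and \eqref{local},
\begin{equation}\label{balance}
\cD_h(y_h;\zeta)=\frac12\int_I\int_0^2b\varphi\,|\rho'|\,|Y_h|^2\,dt\,ds+o(1).
\end{equation}

\emph{Step 3: the traction in terms of $Y_h$.} Let $\theta$ be smooth, with $\theta(0)=0$, $\theta'(0)=1$, and $\theta'=0$ on $[2,\infty)$. Let $g(s)$ be smooth with support in the interior of $I$. We claim that
\begin{equation}\label{T}
\langle\lambda_h,g\rangle=-\int_I\int_0^2b\,g\,\theta''\,Y_h\cdot\bt\,dt\,ds+o(1)
\end{equation}
in each of the following situations:
\begin{itemize}
\item[(a)] $g$ is fixed;
\item[(b)] $\theta=0$ on $[1,\infty)$, and $g$ depends on $h$, with $\|g\|_I\lesssim1$ and $L\|g'\|_I+L^2\|g''\|_I\to0$.
\end{itemize}
Let $\chi\in C_c^\infty([0,t_0))$ equal $1$ near $0$, and put $v=-\nabla^\perp(Lg(s)\theta(t/L)\chi(t))$. Then $v=g\bt$ on $\Gamma$. On $\Sigma$, for small $h$,
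\[
v=g\,\theta'(t/L)\bt+Lg'\,\theta(t/L)\bn,\qquad\beta\cdot\nabla v=-L^{-1}b\,g\,\theta''(t/L)\bt+O(|g|+|g'|+L|g''|).
\]
Outside $\Sigma$ we have $|v|+|\nabla v|\lesssim L$ in situation (a), and $v=0$ in situation (b). So $\|v\|\to0$ and $h^{1/2}\|v\|_{1,\Omega}\lesssim(h/L)^{1/2}\to0$. By \eqref{AG}, $\langle\lambda_h,g\rangle=(y_h,\beta\cdot\nabla v)+o(1)$. By \eqref{strip}, the remainder in $\beta\cdot\nabla v$ contributes $O(L\|g\|_I+L\|g'\|_I+L^2\|g''\|_I)$. This proves \eqref{T}. Taking $\theta'=\rho$ in situation (a) gives
\begin{equation}\label{weaktrace}
b\int_0^2|\rho'|\,Y_h\cdot\bt\,dt\rightharpoonup\lambda\qquad\hbox{in }L^2(I).
\end{equation}

\emph{Step 4: convergence of the velocity.} Let $I\subset\Gamma^-$. The left side of \eqref{balance} is nonnegative and the integral is nonpositive, so the integral tends to zero. By \eqref{weaktrace}, $\lambda=0$ on $\Gamma^-$. Thus $(y,\sigma)=(T_0f,\Lambda_0f)$.

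Now take any $\varphi\in C_c^\infty(\Gamma^+)$ with $0\le\varphi\le1$. Its support lies in the interiors of finitely many disjoint segments $I$. We add their weights $\zeta$ and their identities \eqref{balance}, noting that $0\le\zeta\le1$ for small $h$. Let $\gamma=(\lambda/b)\bt$. We have $(\alpha y_h,y_h)+\cD_h(y_h;1)=(f,y_h)\to(f,y)$ and $\int_0^2|\rho'|=1$. Expanding the squares and using \eqref{balance}, \eqref{weaktrace} and \eqref{energy}, we find
\begin{multline}\label{defect}
(\alpha(y_h-y),y_h-y)+\cD_h(y_h;1-\zeta)+\frac12\int_{\Gamma^+}\int_0^2b\varphi\,|\rho'|\,|Y_h-\gamma|^2\\
\longrightarrow\ (f,y)-(\alpha y,y)-\int_{\Gamma^+}\varphi\frac{\lambda^2}{2b}=\int_{\Gamma^+}(1-\varphi)\frac{\lambda^2}{2b}=:\delta_\varphi .
\end{multline}
The three terms on the left are nonnegative, and $\delta_\varphi$ becomes arbitrarily small as $\varphi$ increases to $1$. Hence $y_h\to y$ in $L^2(\Omega)^2$, and $Y_h\to\gamma$ in $L^2(I\times(0,1))^2$ for each closed segment $I\subset\Gamma^+$.

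\emph{Step 5: the tangential traction.} Given $\varphi$ as in Step~4, let $\varphi_1\in C_c^\infty(\Gamma^+)$, $0\le\varphi_1\le1$, equal $1$ in a neighborhood of $\supp\varphi$. For small $h$, the weight $\zeta$ vanishes on every triangle that contains a boundary point with $\varphi_1\ne1$. The local form of \eqref{ellbound}, \eqref{defect} and weak lower semicontinuity give
\begin{equation}\label{outside}
\limsup\|(1-\varphi_1)(\lambda_h-\lambda)\|_\Gamma^2\le C\delta_\varphi,
\end{equation}
with $C$ independent of $\varphi$ and $\varphi_1$. Let $g$ be the mollification of $\varphi_1g_h$ at the scale $(L\Theta)^{1/2}$. Then $\|g-\varphi_1g_h\|_\Gamma\lesssim(L/\Theta)^{1/8}\to0$, and $L\|g'\|_\Gamma+L^2\|g''\|_\Gamma\lesssim(L/\Theta)^{1/2}\to0$. We use \eqref{T} in situation (b) on each segment. Since $Y_h\to\gamma$ and $\int_0^1\theta''=-1$, it gives $\langle\lambda_h-\lambda,g\rangle\to0$. Together with \eqref{outside}, this shows
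\begin{equation}\label{tangential}
\langle\lambda_h-\lambda,g_h\rangle\to0 .
\end{equation}
The scalar slow sequence $g_h$ was arbitrary, so \eqref{tangential} holds for all of them.

\emph{Step 6: the normal traction.} Since $(\sigma_h-\sigma)\cdot\bn$ has mean zero, we may assume that $g_h$ has mean zero. Let $\mu$ be its mollification along $\Gamma$ at the scale $l=(h\Theta)^{1/2}$, and let $w=N\mu$. Then $\|g_h-\mu\|_\Gamma\to0$. By \eqref{rellich}, (F1) and interpolation,
\[
\|w\|+\|w\|_\Gamma\lesssim1,\qquad\|w\|_{1,\Omega}\lesssim l^{-1/2},\qquad\|w\|_{1/4,\Gamma}\lesssim l^{-1/4} .
\]
As $h/l\to0$, the sequence $w\cdot\bt$ is slow. By \eqref{AG}, \eqref{inva} and \eqref{tangential},
\[
\langle(\sigma_h-\sigma)\cdot\bn,\mu\rangle=(\widetilde\alpha(y-y_h),w)+\langle\lambda-\lambda_h,w\cdot\bt\rangle+O\big((h/l)^{1/2}\big)\to0 .
\]
Hence $\langle(\sigma_h-\sigma)\cdot\bn,g_h\rangle\to0$, which completes the proof.
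\end{proof}

We can now prove the main result. For $H=0$ we read $h/H$ as $\infty$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let the discretization be as in Section~\ref{sec:ldg}. There is a bounded nondecreasing function $\cW$ with $\lim_{\delta\to0}\cW(\delta)=0$ such that, for all $\epsilon\in(0,1]$, $h$ and $H$, the optimal pairs $(u,y)$ of \eqref{p1}--\eqref{p2} and $(u_h,y_h)$ of \eqref{discrete} satisfy
\begin{equation}\label{main}
\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\le\cW\Big(h+H+\min\Big\{\frac h\epsilon,\frac\epsilon h,\frac hH\Big\}\Big).
\end{equation}
In particular, the convergence is uniform in $\epsilon$ if $H\to0$ and $h/H\to0$. Moreover, for each fixed boundary datum $w\in U$,
\begin{equation}\label{forward}
\lim_{h\to0}\ \sup_{0<\epsilon\le1}\|y(w)-y_h(w)\|_{0,\Omega}=0 .
\end{equation}
\end{theorem}

\begin{proof}
Comparison with the segment averages of a fixed admissible control shows, by Theorem~\ref{thm:rate}, that the discrete optimal pairs are uniformly bounded. Let $\cW(\delta)$ be the supremum of the left side of \eqref{main} over all cases in which the argument on the right is at most $\delta$. We have to show that the error tends to zero along every sequence for which this argument does.

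Consider first any sequence with $h\to0$ and $\epsilon\to\epsilon_*\in[0,1]$. If $\epsilon_*>0$, then $T_{\epsilon,h}\to T_{\epsilon_*}$ and $S_{\epsilon,h}\to S_{\epsilon_*}$ in operator norm, by \eqref{opnorm} and the proof of Theorem~\ref{thm:controllimit}. If $\epsilon_*=0$, then $T_{\epsilon,h}\to T_0$ strongly by Theorem~\ref{thm:joint}. By duality, the daggered form of \eqref{AG} gives
\[
\|S_{\epsilon,h}(v|_\Gamma)+T_{\epsilon,h}\cL v-v\|\lesssim(h+\epsilon)^{1/2}\|v\|_{1,\Omega}\qquad\forall v\in V .
\]
With \eqref{lift}, density and uniform boundedness, we get $S_{\epsilon,h}\to S_0$ strongly. So condition (i) of Lemma~\ref{lem:abstract} holds in both cases. The continuous operators have the same limits, and \eqref{forward} follows by compactness of $[0,1]$.

Suppose now, in addition, that $H\to0$ and that one of the quotients $h/\epsilon$, $\epsilon/h$, $h/H$ tends to zero. Let $w_h\in\Uad_H$ be bounded and $g\in L^2(\Omega)^2$. Then
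\[
((S_{\epsilon,h}-S_{\epsilon_*})w_h,g)=\langle w_h,\Lambda_{\epsilon,h}^\dagger g-\Lambda_{\epsilon_*}^\dagger g\rangle\to0 .
\]
For $\epsilon_*>0$ this follows from the convergence in norm. For $\epsilon_*=0$ it follows from Theorem~\ref{thm:joint}: either the tractions converge strongly, or $h/H\to0$ and $w_h$ is slow by \eqref{inverse}. This is condition (ii) of Lemma~\ref{lem:abstract}. Hence $(u_h,y_h)$ converges to the optimal pair for $\epsilon_*$, and by Theorem~\ref{thm:controllimit} so does $(u,y)$. Every sequence for which the argument in \eqref{main} tends to zero has a subsequence of this kind. This proves \eqref{main}.
\end{proof}

\subsection{Discussion of Theorem~\ref{thm:controllimit} and Theorem~\ref{thm:main}}

The tangential component of $\Lambda_0^\dagger g$ vanishes outside $\Gamma^-$, by \eqref{invb} and Theorem~\ref{thm:energy} for $-\beta$. The inviscid state therefore depends only on $u\cdot\bn$ on $\Gamma$ and on $u\cdot\bt$ on $\Gamma^-$. Suppose that the constraints are separate bounds for $u\cdot\bn$ and $u\cdot\bt$, and that they allow $u\cdot\bt=0$. Then the optimal tangential control tends to zero in $L^2(\Gamma^0\cup\Gamma^+)$ as $\epsilon\to0$. On walls and outlets only blowing and suction can remain effective.

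In \eqref{main}, the coarser control mesh is used only when the mesh P\'eclet number $h/\epsilon$ is of order one. In that regime we have shown convergence of the discrete traction against slow sequences, and we have not excluded oscillations on the scale $h$. We do not prove that the condition $h/H\to0$ is necessary. The result \eqref{forward} for the state equation needs no such condition.

\begin{remark}\label{rem:norate}
No rate of uniform convergence holds for all data admitted by Assumption~\ref{ass}. Let $\beta\neq0$ be constant and $\Uad=\{0\}$. By Theorem~\ref{thm:limit}, $\sup_\epsilon\|y-y_h\|\ge\dist(T_0f,V_h)$. Suppose that, along a sequence of meshes, this distance were $O(\delta_h)$ for every $f\in L^2(\Omega)^2$, with $\delta_h\to0$. By the uniform boundedness principle, $T_0$ would be a norm limit of operators of finite rank, and hence compact. However, for $0\ne\chi\in C_c^\infty(\Omega)$ the fields $v_j=j^{-1}\nabla^\perp(\chi\sin(j\beta^\perp\cdot x))$ satisfy $v_j=T_0\cL v_j$ with $\cL v_j$ bounded, and they have no convergent subsequence in $L^2(\Omega)^2$.
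\end{remark}

\section{Conclusions}\label{sec:conclusion}

On a convex polygon and with a positive definite reaction term, $L^2$-Dirichlet control of the Oseen equations is stable uniformly in the viscosity and has a strong inviscid limit, for every incompressible Lipschitz base flow. On quasi-uniform meshes, the divergence-free LDG method approximates control and state uniformly in the viscosity when $H\to0$ and $h/H\to0$. It remains open which uniform rates hold for smoother data. The splitting \eqref{bernoulli} uses the stream function and the harmonic conjugate, so three dimensions need a different argument. The nonlinear Navier--Stokes equations are not covered.

\begin{thebibliography}{99}\small

\bibitem{Hinze} M.~Hinze, ``A variational discretization concept in control constrained optimization: the linear-quadratic case,'' {\em Comput. Optim. Appl.}, vol.~30, pp.~45--61, 2005.

\bibitem{BHY} P.~Benner, M.~Hinze, and H.~Y\"ucel, ``A local discontinuous Galerkin method for Dirichlet boundary control problems,'' arXiv:2601.18969, 2026.

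\bibitem{CR} E.~Casas and J.-P. Raymond, ``Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations,'' {\em SIAM J. Control Optim.}, vol.~45, pp.~1586--1611, 2006.

\bibitem{MRV} S.~May, R.~Rannacher, and B.~Vexler, ``Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems,'' {\em SIAM J. Control Optim.}, vol.~51, pp.~2585--2611, 2013.

\bibitem{AMPR} T.~Apel, M.~Mateos, J.~Pfefferer, and A.~R\"osch, ``Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes,'' {\em Math. Control Relat. Fields}, vol.~8, pp.~217--245, 2018.

\bibitem{PV} J.~Pfefferer and B.~Vexler, ``Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains,'' {\em Numer. Math.}, vol.~157, pp.~1937--1974, 2025.

\bibitem{GHMSZZ} W.~Gong, W.~Hu, M.~Mateos, J.~Singler, X.~Zhang, and Y.~Zhang, ``A new HDG method for Dirichlet boundary control of convection diffusion PDEs II: Low regularity,'' {\em SIAM J. Numer. Anal.}, vol.~56, pp.~2262--2287, 2018.

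\bibitem{CSZ} G.~Chen, J.~R. Singler, and Y.~Zhang, ``An HDG method for Dirichlet boundary control of convection dominated diffusion PDEs,'' {\em SIAM J. Numer. Anal.}, vol.~57, pp.~1919--1946, 2019.

\bibitem{GHMSZ} W.~Gong, W.~Hu, M.~Mateos, J.~R. Singler, and Y.~Zhang, ``Analysis of a hybridizable discontinuous Galerkin scheme for the tangential control of the Stokes system,'' {\em ESAIM: M2AN}, vol.~54, pp.~2229--2264, 2020.

\bibitem{CLZ} G.~Chen, W.~Liu, and Y.~Zhang, ``Pressure-robust $H(\mathrm{div})$-conforming HDG methods for the steady Stokes equations with an application to tangential boundary control,'' arXiv:2604.20018, 2026.

\bibitem{GMSZ} W.~Gong, M.~Mateos, J.~Singler, and Y.~Zhang, ``Analysis and approximations of Dirichlet boundary control of Stokes flows in the energy space,'' {\em SIAM J. Numer. Anal.}, vol.~60, pp.~450--474, 2022.

\bibitem{FGH} A.~V. Fursikov, M.~D. Gunzburger, and L.~S. Hou, ``Boundary value problems and optimal boundary control for the Navier--Stokes system: The two-dimensional case,'' {\em SIAM J. Control Optim.}, vol.~36, pp.~852--894, 1998.

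\bibitem{HK} M.~Hinze and K.~Kunisch, ``Second order methods for boundary control of the instationary Navier--Stokes system,'' {\em ZAMM Z. Angew. Math. Mech.}, vol.~84, pp.~171--187, 2004.

\bibitem{CKS04} B.~Cockburn, G.~Kanschat, and D.~Sch\"otzau, ``The local discontinuous Galerkin method for the Oseen equations,'' {\em Math. Comp.}, vol.~73, pp.~569--593, 2004.

\bibitem{CKS07} B.~Cockburn, G.~Kanschat, and D.~Sch\"otzau, ``A note on discontinuous Galerkin divergence-free solutions of the Navier--Stokes equations,'' {\em J. Sci. Comput.}, vol.~31, pp.~61--73, 2007.

\bibitem{SL} P.~W. Schroeder and G.~Lube, ``Divergence-free $H(\mathrm{div})$-FEM for time-dependent incompressible flows with applications to high Reynolds number vortex dynamics,'' {\em J. Sci. Comput.}, vol.~75, pp.~830--858, 2018.

\bibitem{BW} L.~Bouck and N.~J. Walkington, ``Asymptotic robustness of HDG schemes for the convection-diffusion equation,'' arXiv:2611.14329, 2026.

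\bibitem{BBG} G.~Barrenechea, E.~Burman, and J.~Guzm\'an, ``Well-posedness and $H(\mathrm{div})$-conforming finite element approximation of a linearised model for inviscid incompressible flow,'' {\em Math. Models Methods Appl. Sci.}, vol.~30, pp.~847--865, 2020.

\bibitem{TW} R.~Temam and X.~Wang, ``Boundary layers associated with incompressible Navier--Stokes equations: the noncharacteristic boundary case,'' {\em J. Differential Equations}, vol.~179, pp.~647--686, 2002.

\bibitem{MWW} A.~L. Mazzucato, D.~Wang, and W.~Wei, ``On the vanishing viscosity limit for incompressible flows with inflow/outflow boundary conditions,'' arXiv:2510.01101, 2025.

\bibitem{DL} R.~J. DiPerna and P.-L. Lions, ``Ordinary differential equations, transport theory and Sobolev spaces,'' {\em Invent. Math.}, vol.~98, pp.~511--547, 1989.

\bibitem{Boyer} F.~Boyer, ``Trace theorems and spatial continuity properties for the solutions of the transport equation,'' {\em Differential Integral Equations}, vol.~18, pp.~891--934, 2005.

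\bibitem{JNP} C.~Johnson, U.~N\"avert, and J.~Pitk\"aranta, ``Finite element methods for linear hyperbolic problems,'' {\em Comput. Methods Appl. Mech. Engrg.}, vol.~45, pp.~285--312, 1984.

\bibitem{Kato} T.~Kato, ``Remarks on zero viscosity limit for nonstationary Navier--Stokes flows with boundary,'' in {\em Seminar on Nonlinear Partial Differential Equations}, pp.~85--98, Springer, 1984.

\bibitem{Babuska} I.~Babu\v{s}ka, ``The finite element method with Lagrangian multipliers,'' {\em Numer. Math.}, vol.~20, pp.~179--192, 1973.

\bibitem{Glowinski} R.~Glowinski, ``Ensuring well-posedness by analogy; Stokes problem and boundary control for the wave equation,'' {\em J. Comput. Phys.}, vol.~103, pp.~189--221, 1992.

\bibitem{GR} V.~Girault and P.-A. Raviart, {\em Finite Element Methods for Navier--Stokes Equations}. Springer, 1986.

\bibitem{KO} R.~B. Kellogg and J.~E. Osborn, ``A regularity result for the Stokes problem in a convex polygon,'' {\em J. Funct. Anal.}, vol.~21, pp.~397--431, 1976.

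\bibitem{Grisvard} P.~Grisvard, {\em Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{Dahlberg} B.~E.~J. Dahlberg, ``Weighted norm inequalities for the Lusin area integral and the nontangential maximal functions for functions harmonic in a Lipschitz domain,'' {\em Studia Math.}, vol.~67, pp.~297--314, 1980.

\bibitem{JK} D.~Jerison and C.~E. Kenig, ``The inhomogeneous Dirichlet problem in Lipschitz domains,'' {\em J. Funct. Anal.}, vol.~130, pp.~161--219, 1995.

\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin, {\em Mixed Finite Element Methods and Applications}. Springer, 2013.

\end{thebibliography}
\end{document}
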